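\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\cx}{\le_{\rm cx}}

\title[The Jensen series]{The Jensen series and a complete system of homogeneous inequalities for differences of moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{moment inequalities; Jensen's inequality; Peano kernel; convex order; travelling wave; relative divergence.}
\subjclass{60E15, 26D15, 60F05}

\begin{document}

\begin{abstract}
The gap in Jensen's inequality is itself an expectation, so the inequality can be applied to it again. Repeating this gives a series $f(EX)+c_1f''(m_1)+c_2f^{(4)}(m_2)+\cdots$, where $c_n$ and $m_n$ are rational functions of the moments of $X$. For every non-constant positive $X$ with finite moments of all positive orders, we find the exact radius within which this series represents the Laplace transform of $X$. For exponential tails it is $3.5911\ldots$ times the Taylor radius. A necessary and sufficient condition follows for the series to recover the whole gap for powers and logarithms, with an application to the relative divergence of type $s$. We also find the limit law of the remainder when $X$ is bounded and when its mean residual life has a finite positive limit. Finally, we show that two families of determinant inequalities imply every continuous homogeneous inequality between the normalized differences $EX^s-(EX)^s$.
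\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a positive random variable with finite mean. Jensen's inequality compares the moment $EX^s$ with $(EX)^s$. The gap between them is measured by
$$
\lambda_s=\lambda_s(X):=Ef_s(X)-f_s(EX)\ge0,\qquad f_s''(x)=x^{s-2}.
$$
Thus $\lambda_s=(EX^s-(EX)^s)/(s(s-1))$ for $s\ne0,1$, while $\lambda_0$ and $\lambda_1$ are the gaps for $-\log x$ and $x\log x$. Our starting point is the following result of Simi\'c.

\begin{thmA}
On any interval where it is finite, $\lambda_s$ is log-convex in $s$. Moreover, the matrices $[\lambda_{(s_i+s_j)/2}]$ are positive semi-definite.
\end{thmA}

The first assertion is from \cite{S1}. The second is proved in \cite{S2} for matrices of order four, by an argument that works for every order, and is used there to derive successive refinements of the first.

Behind Theorem A lies a classical formula. For a non-zero finite measure $\mu$ on $\mathbb R$ with mass $c$ and mean $m$, put
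$$
J\mu(x):=\min\Big\{\int(y-x)_+\,d\mu(y),\ \int(x-y)_+\,d\mu(y)\Big\}.
$$
The second integral exceeds the first by $c(x-m)$. Hence the minimum is the first integral for $x\ge m$ and the second for $x\le m$. Integrating Taylor's formula at $m$ against $\mu$ gives the Peano form of the gap.

\begin{thmB}
Let $f$ be of class $C^2$ on an open interval carrying $\mu$. If $f''\ge0$, or if $f''J\mu$ is integrable, then
$$
\int f\,d\mu=cf(m)+\int f''(x)\,J\mu(x)\,dx .
$$
\end{thmB}

In particular, $\lambda_{s+2}$ is again the moment of order $s$ of a positive measure. Jensen's inequality can be applied to that measure, then to the new gap, and so on. This leads to the \emph{Jensen series}
\begin{equation}\label{series}
f(EX)+c_1f''(m_1)+c_2f^{(4)}(m_2)+\cdots .
\end{equation}

We address three questions. Do these refinements exhaust the gap, so that \eqref{series} has the sum $Ef(X)$? What does the remainder look like after many steps? Which inequalities between the $\lambda_s$ lie beyond the reach of Theorem A? Our main result, Theorem \ref{t2}, answers the first question by a formula of Cauchy--Hadamard type, with no regularity assumption on the tail of $X$.

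Many refinements of Jensen's inequality bound a Taylor remainder at the mean; see \cite{LB,SD}. Closest to \eqref{series} is the work of Leisink and Kappen \cite{LK1,LK2}. They bounded the exponential function from below by polynomials with free parameters and optimized these parameters, which leads to the partial sums of \eqref{series} for that function. The normalized kernel $J\mu$ is the centered equilibrium distribution of Stein's method, and the Laplace law is a fixed point of this transform \cite{PR,D}. Iterates of the one-sided equilibrium transform, which is linear up to normalization, were studied in \cite{HS}. We know of no earlier determination of the range of validity of \eqref{series} or of the limits of the iterates of $J$.

As for the third question, when $EX$ is given, the possible values of the moments are described by the theory of Chebyshev systems \cite{KS}; see \cite{HV,GSS} for the corresponding problem for divergences. The inequalities of \cite{S1,S2} involve the $\lambda_s$ alone, and we describe all homogeneous inequalities of this kind.

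\section{Results}

In Theorems \ref{t1}--\ref{t3} and their corollaries, \emph{$X$ is positive and not constant, and $EX^p<\infty$ for all $p>0$}.

Let $\mu_0$ be the law of $X$. Define $k_{n+1}:=J\mu_n$, and let $\mu_{n+1}$ be the measure with density $k_{n+1}$. Denote by $c_n$ the mass of $\mu_n$ and by $m_n$ its mean, which we call the $n$-th node. By Theorem B,
$$
(j+1)(j+2)\int x^j\,d\mu_{n+1}=\int x^{j+2}\,d\mu_n-c_nm_n^{j+2}.
$$
Hence the positive numbers $c_n,m_n$ are rational functions of $EX,\dots,EX^{2n+1}$. With $v_j:=E(X-EX)^j$ we have $c_0=1$, $m_0=EX$ and
\begin{equation}\label{first}
c_1=\frac{v_2}2,\qquad m_1=EX+\frac{v_3}{3v_2},\qquad c_2=\frac{v_4}{24}-\frac{v_3^2}{36v_2}.
\end{equation}

We begin with the elementary properties of the partial sums
$$
S_n(f):=\sum_{j=0}^{n-1}c_jf^{(2j)}(m_j).
$$
For $f=\exp$, the polynomials in the next statement are those of \cite{LK1,LK2}.

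\begin{theorem}\label{t1}
Let $U$ be an open interval containing the values of $X$, let $n\ge1$, and let $f\in C^{2n}(U)$ satisfy $f^{(2n)}\ge0$. Then
\begin{equation}\label{rem}
Ef(X)=S_n(f)+\int f^{(2n)}(x)k_n(x)\,dx .
\end{equation}
Given $z_0,\dots,z_{n-1}\in U$, let $\pi$ be the polynomial of degree less than $2n$ whose derivatives of orders $2j$ and $2j+1$ agree with those of $f$ at $z_j$. Then
$$
E\pi(X)\le S_n(f)\le Ef(X),
$$
with equality on the left when $z_j=m_j$ for all $j$.
\end{theorem}

In particular, $S_n(f)$ is at least as good as the bound given by the Taylor polynomial of degree $2n-1$ at any centre. For a fixed number of moments the best bound comes from Gauss quadrature \cite{KS}, but its nodes are algebraic and change with $n$, so it does not produce a series of this form.

Write $\|X\|_p:=(E|X|^p)^{1/p}$ and define the \emph{Jensen radius} of $X$ by
$$
r:=\limsup_{p\to\infty}\frac{p}{\min_{x\in\mathbb R}\|X-x\|_p}\in[0,\infty].
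$$

\begin{theorem}\label{t2}
The series
$$
\sum_{n=0}^\infty c_nt^{2n}e^{-tm_n}
$$
converges for every $t>0$. Its sum equals $Ee^{-tX}$ if $t<r$, and is strictly smaller than $Ee^{-tX}$ if $t>r$.
\end{theorem}

No assertion is made at $t=r$. For the differences of moments we get an exact criterion.

\begin{corollary}\label{c1}
Let $s\in\mathbb R\setminus\{2,3,4,\dots\}$ and $\lambda_s<\infty$. Then
\begin{equation}\label{lam}
\lambda_s=\sum_{n=1}^\infty\frac{\Gamma(2n-s)}{\Gamma(2-s)}\,c_nm_n^{s-2n}
\end{equation}
holds if and only if $\liminf_{p\to\infty}\|X\|_p/p=0$.
\end{corollary}

For $s<2$ all terms of \eqref{lam} are positive, and each partial sum is a lower bound for $\lambda_s$. The first is $\lambda_2^{3-s}\lambda_3^{s-2}$, the bound given by Theorem A. The criterion is met whenever $Ee^{tX}<\infty$ for all $t$, and so by every bounded $X$. It fails for the exponential law, although that law is determined by its moments.

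Let $\kappa=3.5911\ldots$ be the root of
$$
\log\kappa=1+1/\kappa .
$$
The number $1/\kappa$ is familiar from Abel's interpolation series \cite{BB}.

\begin{corollary}\label{c2}
If $x^{-1}\log P(X>x)\to-b$ as $x\to\infty$, where $0<b<\infty$, then $r=\kappa b$.
\end{corollary}

The Taylor series of $Ee^{-tX}$ at $t=0$ has radius $b$ in this case.

We turn to the shape of the remainder in \eqref{rem}. Let $Y_n$ be the centered random variable for which $m_n+Y_n$ has the law $\mu_n/c_n$.

\begin{theorem}\label{t3}
{\rm(i)} Let $X$ be bounded, and let $[x_0-h,x_0+h]$ be the smallest closed interval carrying its law. Then $m_n\to x_0$, $((2n)!\,c_n)^{1/2n}\to h$, and $2nY_n/h$ converges in law to the Laplace distribution with density $\frac12e^{-|x|}$.

{\rm(ii)} Let $X$ be unbounded, and let $E(X-x\mid X>x)\to1/b$ as $x\to\infty$, where $0<b<\infty$. Then
$$
\frac{m_n}{n}\to\frac{2}{\kappa b},\qquad \frac{c_{n+1}}{c_n}\to\frac{e^{-2/\kappa}}{b^2},
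$$
and $bY_n$ converges in law to a random variable $W$ with
\begin{equation}\label{wave}
Ee^{zW}=\frac1{1-z^2e^{2(z-1)/\kappa}},\qquad-\kappa<z<1 .
\end{equation}
\end{theorem}

In case (ii), the normalized remainder is thus asymptotically a travelling wave of universal shape. Our proof adapts the steepness argument of Kolmogorov, Petrovskii and Piskunov \cite{KPP}. Bramson's logarithmic correction for their equation \cite{B} suggests the following statement, which we have not proved.

\begin{conjecture}
For the standard exponential law,
$$
m_n=\frac{2n}\kappa+\frac{3\log n}{2(1+\kappa)}+O(1).
$$
\end{conjecture}

Our last main result supplies the inequalities that Theorem A misses.

\begin{theorem}\label{t4}
Let $I$ be an open interval containing $(0,1)$. Let $\ell:I\to(0,\infty)$ be continuous, and put $d_s:=s(s-1)\ell_s$. The following are equivalent.

{\rm(a)} $\ell$ is a locally uniform limit of functions $s\mapsto C\lambda_s(X)$, where $C>0$ and $X$ is positive and takes finitely many values.

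{\rm(b)} For all $n\ge0$ and $s_0,\dots,s_n\in I$,
\begin{align}
\det\big[\ell_{(s_i+s_j)/2}\big]_{i,j=0}^n&\ge0,\label{pos}\\
\det\big[d_{(s_i+s_j)/2}\big]_{i,j=0}^n&\le0\qquad\text{if }0<s_0<1.\label{neg}
\end{align}
Moreover, {\rm(b)} holds for $\ell=\lambda(X)$ whenever $X$ is positive, non-constant and integrable, and $\lambda_s(X)$ is finite on $I$.
\end{theorem}

Consequently, let $F$ be continuous and positively homogeneous. Then an inequality $F(\lambda_{s_1},\dots,\lambda_{s_n})\ge0$ holds for all non-degenerate finite laws on $(0,\infty)$ if and only if it holds for every positive continuous solution of \eqref{pos} and \eqref{neg}. In this sense the two families form a complete system.

The family \eqref{pos} is Theorem A, and it does not imply \eqref{neg}. Indeed, the case $n=1$ of \eqref{neg} makes $s(1-s)\ell_s$ log-concave on $(0,1)$. The function $\ell_s=e^{5s^2}$ violates this near $s=1/2$, although it satisfies \eqref{pos}.

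\section{Proofs}

We identify an integrable function with the measure it defines. The operator $J$ is monotone and positively homogeneous. It commutes with translations and reflections, and
$$
J\big(k(\beta\,\cdot)\big)=\beta^{-2}(Jk)(\beta\,\cdot)\qquad(\beta>0).
$$
The function $J\mu$ is Lipschitz with constant equal to the mass of $\mu$. It is positive exactly in the interior of the convex hull of the support of $\mu$. It is convex and non-decreasing to the left of the mean, and convex and non-increasing to the right. By homogeneity, what we prove for laws also applies to finite measures.

\begin{proof}[Proof of Theorem \ref{t1}]
The conditions on $\pi$ form a triangular system, so $\pi$ exists and is unique. Applying Theorem B $n$ times gives $E\pi(X)=S_n(\pi)$.

Put $g:=f-\pi$. Then $g^{(2n)}\ge0$, and $g^{(2j)}$ has a double zero at $z_j$ for $j<n$. By downward induction, each $g^{(2j)}$ with $j<n$ is convex and non-negative. Therefore
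$$
S_n(f)-E\pi(X)=S_n(g)\ge0,
$$
with equality when $z_j=m_j$ for all $j$. For this choice, Theorem B gives $\int g^{(2j)}d\mu_j=\int g^{(2j+2)}d\mu_{j+1}$ for $j<n$. Hence $Eg(X)=\int f^{(2n)}k_n$, which is \eqref{rem}.
\end{proof}

The difficulty in Theorem \ref{t2} is that the nodes of a general law may move in both directions. The following Main Lemma provides minorants whose nodes do not.

\begin{lemma}\label{l1}
Let $a>0$ and $\nu=\delta_a+\sigma$, where $\sigma$ is a non-zero measure of mass at most one with finite moments. Suppose that $\sigma$ is carried by $(a',\infty)$, where $a'$ exceeds both $a$ and the mean of $\nu$. Then the nodes of $\nu$ satisfy $m_0\le m_1\le m_2\le\cdots$.
\end{lemma}

\begin{proof}
In this proof $k_n$ and $m_n$ refer to $\nu$. We show by induction on $n\ge1$ that, with $p=2n-1$,

\smallskip
(1) $m_0\le\dots\le m_{n-1}$;

(2) $k_n^{1/p}$ is concave on $[a,m_{n-1}]$;

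(3) $k_n(m_{n-1}-u)\le k_n(m_{n-1}+u)$ for all $u\ge0$.
\smallskip

On $[a,m_0]$ we have $k_1(x)=x-a$, and to the right of $m_0$ the slope of $k_1$ is at least $-1$. This settles the case $n=1$.

Assume (1)--(3) for $n$. Property (3) gives $m_n\ge m_{n-1}$, which is (1) for $n+1$. By (1), for $x\ge m_{n-1}$ the first integral in the definition of $J$ has been used at every step. Hence
$$
k_n(x)=\frac1{p!}\int(y-x)_+^p\,d\nu(y)\qquad(x\ge m_{n-1}).
$$
By Minkowski's inequality, $g:=k_n^{1/p}$ is convex and non-increasing on this half-line.

Consider $g(m_n-y)-g(m_n+y)$ for $y\ge0$. It is non-negative for $y\le m_n-m_{n-1}$, concave for $m_n-m_{n-1}\le y\le m_n-a$, and non-positive for larger $y$. So
$$
D(y):=k_n(m_n-y)-k_n(m_n+y)
$$
is first non-negative and then non-positive. Also $\int_0^\infty yD(y)\,dy=0$, since $m_n$ is the mean of $k_n$. For $u\ge0$ the function $(1-u/y)_+$ is non-decreasing in $y$, and therefore
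$$
k_{n+1}(m_n-u)-k_{n+1}(m_n+u)=\int_0^\infty(1-u/y)_+\,yD(y)\,dy\le0 .
$$
This is (3) for $n+1$.

To prove (2), put $F(x):=\int_a^xg^p$. If $x>a$ and $g'(x)>0$, then $g$ is concave on $[a,x]$ and lies there below its tangent at $x$. Hence $F(x)\le g(x)^{p+1}/((p+1)g'(x))$, that is,
$$
F(x)F''(x)\le\frac p{p+1}F'(x)^2 .
$$
Where $g'(x)\le0$ this inequality is obvious. As $F'$ is Lipschitz, it follows that $F^{1/(p+1)}$ is concave on $[a,\infty)$. The same argument, with $g$ replaced by $F^{1/(p+1)}$ and $p$ by $p+1$, shows that $(\int_a^xF)^{1/(p+2)}$ is concave. Since $\int_a^xF=k_{n+1}(x)$ on $[a,m_n]$, the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
For $t>0$ put
$$
a_n(t):=c_nt^{2n}e^{-tm_n},\qquad R_n(t):=t^{2n}\int e^{-tx}\,d\mu_n(x)=a_n(t)\,Ee^{-tY_n}.
$$
By Theorem B, $R_n=a_n+R_{n+1}$. So the series converges, and its sum is $Ee^{-tX}-R_\infty(t)$, where $R_\infty:=\lim R_n\ge0$. Also
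\begin{equation}\label{prod}
\frac{R_n(t)}{R_0(t)}=\prod_{j<n}\Big(1-\frac1{Ee^{-tY_j}}\Big)\quad\text{is non-decreasing in }t>0,
\end{equation}
because $EY_j=0$. Write $N_p:=\min_x\|X-x\|_p$. This is non-decreasing in $p$, so $1/r=\liminf N_p/p$ may be computed along even integers.

\medskip
\emph{If $t<r$, then $R_\infty(t)=0$.} Choose $1/r<\rho_0<\rho<1/t$. For infinitely many $p=2n$ there is $x_p$ with $\|X-x_p\|_p\le\rho_0p$. If $M$ is a median of $X$, then $x_p-M\le2^{1/p}\rho_0p$. Thus, for large such $p$, the point $y:=\rho p$ satisfies $y\ge x_p$, and $E(X-y)_+^p\le y^p$.

Let $g$ be $e^{-tx}$ minus its Taylor polynomial of degree $p-1$ at $y$. For $x\ge y$ we have $g(x)\le e^{-ty}t^p(x-y)^p/p!$. For $0\le x\le y$,
$$
g(x)=e^{-ty}\sum_{j\ge p}\frac{t^j(y-x)^j}{j!}\le\frac{e^{-ty}(ty)^p}{p!\,(1-t\rho)} .
$$
By Theorem \ref{t1} and the bound $p!\ge(p/e)^p$,
$$
R_n(t)\le Eg(X)\le\Big(1+\frac1{1-t\rho}\Big)\big(t\rho\,e^{1-t\rho}\big)^p .
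$$
The right side tends to zero, since $t\rho<1$.

\medskip
\emph{If $R_\infty(t)=0$, then $t\le r$.} We may assume that $X$ is unbounded, since otherwise $r=\infty$. Put $a:=EX$, let $\sigma$ be the restriction of $\mu_0$ to $(a',\infty)$, and let $\nu:=\delta_a+\sigma$. The mean of $\nu$ tends to $a$ as $a'\to\infty$, so we can fix $a'$ for which Lemma \ref{l1} applies.

The kernel $J\nu$ vanishes for $x\le a$, and for $x\ge a$ it is at most $E(X-x)_+=k_1(x)$. By monotonicity, $J^n\nu\le k_n$ for all $n\ge1$. From now on let $c_n,m_n,a_n,R_n$ refer to $\nu$. Then $R_n(t)\to0$ still holds, and the nodes are non-decreasing.

We claim that
\begin{equation}\label{nodes}
\liminf_{n\to\infty}\frac{m_n}{2n}\le\frac1t .
\end{equation}
Otherwise there is $\rho>1/t$ with $m_j\ge2\rho j$ for all large $j$. Put $u:=1/\rho<t$ and $q:=e^{\rho t-1}/(\rho t)>1$. For large $j$,
$$
a_j(u)=(u/t)^{2j}e^{(t-u)m_j}a_j(t)\ge q^{2j}a_j(t).
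$$
Since $R_\infty(t)=0$, it follows for large $n$ that
$$
R_n(u)\ge\sum_{j\ge n}a_j(u)\ge q^{2n}\sum_{j\ge n}a_j(t)=q^{2n}R_n(t).
$$
But $R_n(u)/R_n(t)$ is bounded, by \eqref{prod}. This proves \eqref{nodes}.

Let $p=2n$. The Jensen series of the polynomial $(x-m_n)^p/p!$ terminates and is exact. We have $m_n-m_j\ge0$ for $j\le n$, and $v^i/i!\le t^{-i}e^{tv}$ for $v\ge0$. Hence
$$
\int\frac{(x-m_n)^p}{p!}\,d\nu=\sum_{j=0}^nc_j\frac{(m_n-m_j)^{p-2j}}{(p-2j)!}
\le t^{-p}e^{tm_n}\sum_{j=0}^na_j(t)\le2t^{-p}e^{tm_n},
$$
where the last step uses $R_0(t)\le2$. Splitting according to whether $X\le a'$, we obtain
$$
N_p^p\le E(X-m_n)^p\le\max(m_n,a')^p+2\,p!\,t^{-p}e^{tm_n}.
$$
Now \eqref{nodes} and Stirling's formula give $\liminf N_p/p\le1/t$, that is, $t\le r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
For $n\ge1$ with $2n>s$,
$$
f_s^{(2n)}(x)=\frac{\Gamma(2n-s)}{\Gamma(2-s)}\,x^{s-2n}=\frac1{\Gamma(2-s)}\int_0^\infty t^{2n-s-1}e^{-tx}\,dt .
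$$
Apply \eqref{rem} to $f_s$ or to $-f_s$, according to the sign of $\Gamma(2-s)$. The difference between $\lambda_s$ and the sum of the first $n-1$ terms of \eqref{lam} is
$$
\frac1{\Gamma(2-s)}\int_0^\infty t^{-s-1}R_n(t)\,dt .
$$
In particular, this integral is finite. By dominated convergence it tends to zero if and only if $R_\infty=0$ almost everywhere. By Theorem \ref{t2} this means $r=\infty$. It remains to note that $N_p\le\|X\|_p\le2N_p+EX$ for $p\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
Fix $\omega>0$ and put $x=\omega p$. Clearly $\|(x-X)_+\|_p/p\to\omega$. For $0<\varepsilon<b$ and large $p$, the quantity
$$
E(X-x)_+^p=\int_0^\infty py^{p-1}P(X>x+y)\,dy
$$
lies between the two numbers $p!\,(b\pm\varepsilon)^{-p}e^{-(b\pm\varepsilon)x}$. Hence $\|(X-x)_+\|_p/p\to e^{-1-b\omega}/b$.

The first norm is non-decreasing in $x$ and the second is non-increasing. Their maximum differs from $\|X-x\|_p$ by a factor of at most $2^{1/p}$. So $N_p/p$ tends to the root of $b\omega=e^{-1-b\omega}$, which is $\omega=1/(\kappa b)$.
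\end{proof}

For Theorem \ref{t3} we count sign changes. Let $k,l$ be non-negative functions with finite positive mass and finite mean. Write $k\prec l$ if there are no points $x_1<x_2<x_3$ at which $k-l$ has the strict signs $+,-,+$.

If $k\prec l$, and $k$ and $l$ have the same mass and the same mean, then $\int fk\le\int fl$ for every convex $f$. This is the cut criterion of Karlin and Novikoff \cite{KN}. We denote the resulting convex order between random variables by $\cx$.

\begin{lemma}\label{l2}
If $k\prec l$, then $Jk\prec Jl$.
\end{lemma}

\begin{proof}
There are $-\infty\le u\le v\le\infty$ such that $k-l\ge0$ on $(u,v)$ and $k-l\le0$ outside $[u,v]$. Thus $H(x):=\int_{-\infty}^x(k-l)$ is non-increasing before $u$, non-decreasing between $u$ and $v$, and non-increasing after $v$.

Let $m$ and $m'$ be the means of $k$ and $l$. After a reflection we may assume that $m\le m'$. The function $G:=Jk-Jl$ vanishes at $\pm\infty$, and
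$$
G'=H\ \text{ on }(-\infty,m),\qquad G'\le0\ \text{ on }(m,m'),\qquad G'=H-H(\infty)\ \text{ on }(m',\infty).
$$
Suppose that $G$ takes the signs $+,-,+$. Then $G'$ takes the signs $+,-,+,-$ at some points $y_1<y_2<y_3<y_4$ different from $m$ and $m'$.

If $y_3<m$, then $H$, starting from $H(-\infty)=0$, rises, falls and rises again. This is impossible, so $y_3>m'$. Then $H(y_3)>H(\infty)>H(y_4)$. Thus $H$ falls and then rises after $y_3$, which forces $y_3<u$.

Consequently $H$ is non-increasing and non-positive on $(-\infty,y_3]$. It follows that $G'\le0$ to the left of $m'$, and that $G'\ge G'(y_3)>0$ on $(m',y_3]$. This contradicts $G'(y_1)>0>G'(y_2)$.
\end{proof}

Let $e_0(x):=e^{-x}$ for $x\ge0$ and $e_0(x):=0$ otherwise, and put $e_n:=J^ne_0$. Let $c_n^*,m_n^*,Y_n^*$ be the quantities associated with this law. Explicitly,
$$
e_1(x)=x-1+e^{-x}\ \text{ on }[0,1],\qquad e_1(x)=e^{-x}\ \text{ on }[1,\infty).
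$$

\begin{lemma}\label{l3}
The variables $Y_n^*$ converge in law to a variable $W$ satisfying \eqref{wave}, and $Ef(Y_n^*)$ increases to $Ef(W)$ for every non-negative convex $f$. Moreover,
$$
\theta_n:=c_{n+1}^*/c_n^*\to e^{-2/\kappa},\qquad\alpha_n:=m_{n+1}^*-m_n^*\to2/\kappa .
$$
\end{lemma}

\begin{proof}
The function $e^xe_1(x)$ is non-decreasing. Hence $Ce_0(\cdot-y)\prec e_1$ for all $C>0$ and $y\in\mathbb R$. By Lemma \ref{l2}, $Ce_n(\cdot-y)\prec e_{n+1}$. Choosing $C$ and $y$ to match masses and means, we get $Y_n^*\cx Y_{n+1}^*$. In particular $\theta_n$, which equals $\frac12E(Y_n^*)^2$ by Theorem B, is non-decreasing.

Theorem \ref{t1} gives
\begin{equation}\label{terms}
c_n^*z^{2n}e^{zm_n^*}\le\frac1{1-z}\qquad(z<1).
\end{equation}
Multiplying the cases $z=\pm\frac12$ shows that $c_n^*=O(4^n)$. So $\theta_n$ has a limit $\theta\in(0,4]$, and the variances are bounded.

The sequence $Y_n^*$ is therefore tight and uniformly integrable. Since $E(Y_n^*-x)_+$ is monotone in $n$ for each $x$, all subsequential limits have the same law. Thus $Y_n^*$ converges in law to a centered, non-constant $W$ with $Y_n^*\cx W$. The assertion about convex $f$ follows from Fatou's lemma.

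For imaginary $z$, Theorem B gives
$$
Ee^{zY_n^*}=1+\theta_nz^2e^{\alpha_nz}Ee^{zY_{n+1}^*}.
$$
Hence $e^{i\alpha_ny}$ converges for all small real $y$, which implies that $\alpha_n$ has a finite limit $\alpha$. In the limit,
\begin{equation}\label{fixed}
Ee^{zW}=\frac1{1-\psi(z)},\qquad\psi(z):=\theta z^2e^{\alpha z}.
\end{equation}
The right side is analytic at $0$. A characteristic function analytic at $0$ extends, as the same integral, to a strip whose finite boundaries contain a singularity with $z$ real \cite[Theorem 7.1.1]{L}. So \eqref{fixed} holds on the largest real interval $V\ni0$ on which $\psi<1$.

It remains to find $\theta$ and $\alpha$. Taking $n$-th roots in \eqref{terms} shows that $\psi\le1$ on $(-\infty,1]$. In particular $\alpha>0$, and $\psi(z)\to0$ as $z\to-\infty$. On the other hand $Ee^{zW}\to\infty$ as $z\to-\infty$, because $W$ is centered and non-constant. So $V$ is bounded below. Its left end must be the point $-2/\alpha$ at which $\psi$ attains its maximum on the negative axis, and $\psi(-2/\alpha)=1$.

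Further, $Ee^W\ge Ee^{Y_0^*}=\infty$, and $\psi$ increases on the positive axis. Hence $\psi(1)=1$. These two equations give $\theta=e^{-\alpha}$ and $\log(2/\alpha)=1+\alpha/2$, so $\alpha=2/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
(i) After a translation, let $x_0=0$. For $g>0$ put $T_g(x):=(g-|x|)_+$. By symmetry,
$$
J^{n-1}T_g=\frac{T_g^{2n-1}}{(2n-1)!},
$$
and this function has mass $2g^{2n}/(2n)!$.

For each $g<h$ there is $\varepsilon>0$ with $\varepsilon T_g\le k_1\le T_h$. Applying $J^{n-1}$ gives $((2n)!\,c_n)^{1/2n}\to h$. For $0<\delta<h$, the mass of $k_n$ outside $[-\delta,\delta]$ is at most $2(h-\delta)^{2n}/(2n)!=o(c_n)$. Hence $m_n\to0$.

Fix $g\ne h$ and put $l_n:=C_nT_g(\cdot-m_n)$, where $C_n:=(2n)!\,c_n/(2g^{2n})$. Then $J^{n-1}l_n$ has the same mass and mean as $k_n$.

If $g<h$, then $C_n>1$ for large $n$. Since $k_1$ is $1$-Lipschitz, $l_n-k_1$ increases and then decreases on the support of $l_n$. It is non-positive elsewhere, so $l_n\prec k_1$.

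If $g>h$, then for large $n$ the function $l_n$ is positive and concave on $[-h,h]$. So $k_1-l_n$ is convex on $[-h,m_0]$ and on $[m_0,h]$, negative at $\pm h$, and non-positive outside $[-h,h]$. The set where it is positive is therefore an interval, and $k_1\prec l_n$.

Let $U_n$ have the density $nT_1^{2n-1}$. By Lemma \ref{l2} and the cut criterion, whenever $g<h<g'$,
$$
gU_n\cx Y_n\cx g'U_n\qquad\text{for all large }n.
$$
The variables $2nU_n$ have bounded variances and converge in law to a Laplace variable $Z$. Letting $g,g'\to h$, we get $E(2nY_n/h-x)_+\to E(Z-x)_+$ for every $x$. This implies convergence in law.

\medskip
(ii) For $x>m_0$, the right derivative of $\log k_1$ equals $-1/E(X-x\mid X>x)$, which tends to $-b$. Hence, for $0<\beta<b<\beta'$, there are $\varepsilon,C>0$ with
$$
\varepsilon e_1(\beta'(x-m_0))\le k_1(x)\le Ce_1(\beta x+1)\qquad(x\in\mathbb R).
$$
Apply $J^{n-1}$, use Lemma \ref{l3}, and let $\beta,\beta'\to b$. With $\theta=e^{-2/\kappa}$ and $\alpha=2/\kappa$, we obtain
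$$
\frac1n\log\int e^{zx}k_n(x)\,dx\to\log\frac\theta{b^2}+\frac{\alpha z}b\qquad(|z|<b).
$$
The left side is convex in $z$, so its derivative at $0$ converges as well. Thus $c_n^{1/n}\to\theta/b^2$ and $m_n/n\to\alpha/b$.

Now fix a positive $\beta\ne b$, and put $l_n(x):=C_ne_1(\beta(x-y_n))$, where
$$
C_n:=\beta^{2n-1}c_n/c_n^*,\qquad y_n:=m_n-m_n^*/\beta .
$$
Again $J^{n-1}l_n$ has the same mass and mean as $k_n$. Moreover,
$$
C_n^{1/2n}\to\beta/b,\qquad y_n/n\to\alpha(1/b-1/\beta).
$$

Let $\beta>b$. Then $y_n\to\infty$, so for large $n$ the logarithmic derivative of $k_1$ lies in $(-\beta,0)$ on $[y_n,\infty)$. The ratio $l_n/k_1$ then increases on $[y_n,y_n+1/\beta]$ and decreases afterwards. Since $l_n=0$ to the left of $y_n$, we have $l_n\prec k_1$.

Let $\beta<b$. Then $y_n\to-\infty$ and $C_n\to0$. For large $n$ we therefore have $l_n(x)=\eta_ne^{-\beta x}$ on $[0,\infty)$, where $\eta_n\to0$. The function $e^{\beta x}k_1(x)$ vanishes for $x\le0$ and is non-decreasing up to $m_0$. It is non-increasing beyond some $x_1>m_0$, and it has a positive minimum on $[m_0,x_1]$. Once $\eta_n$ is below this minimum, $k_1\prec l_n$.

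By Lemma \ref{l2} and the cut criterion, whenever $0<\beta<b<\beta'$,
$$
Y_n^*/\beta'\cx Y_n\cx Y_n^*/\beta\qquad\text{for all large }n.
$$
Apply this to the functions $y\mapsto(y-x)_+$ and $y\mapsto y^2$, use Lemma \ref{l3}, and let $\beta,\beta'\to b$. It follows that $bY_n\to W$ in law and that $c_{n+1}/c_n=\frac12EY_n^2\to\theta/b^2$.
\end{proof}

The last proof uses kernels with one negative square, an idea from the indefinite moment problem of Kre\u{\i}n and Langer \cite{KL}.

\begin{proof}[Proof of Theorem \ref{t4}]
For $\ell=\lambda(X)$, inequality \eqref{pos} is Theorem A. Further,
$$
d_{(s_i+s_j)/2}=E\big(X^{s_i/2}X^{s_j/2}\big)-(EX)^{s_i/2}(EX)^{s_j/2}.
$$
This is a positive semi-definite matrix minus a matrix of rank one, so it has at most one negative eigenvalue. It has exactly one when $0<s_0<1$, since then $d_{s_0}<0$. This gives \eqref{neg}. Both inequalities pass to positive multiples and to limits, so (a) implies (b).

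Assume (b). By \eqref{pos}, the continuous kernel $\ell_{(s+s')/2}$ is positive semi-definite. By Widder's theorem \cite[Ch.~VI, Theorem 21]{W}, such a function $\ell$ is a two-sided Laplace transform of a positive measure. We may thus write
$$
\ell_s=\int x^{s-2}\,d\nu(x),\qquad d_s=\int(x^s)''\,d\nu(x),
$$
with a positive Radon measure $\nu$ on $(0,\infty)$.

Take $s_0=\frac12$ in \eqref{neg}. Since $d_{1/2}<0$, the Schur complement of this entry has non-negative principal minors. Hence every matrix $[d_{(s_i+s_j)/2}]$ has at most one negative eigenvalue. In other words, the quadratic form
$$
\mathcal Q(g):=\int(g^2)''\,d\nu
$$
is not negative definite on any two-dimensional space of linear combinations of the powers $x^{s/2}$, $s\in I$.

We extend this property to $C_c^\infty(0,\infty)$. Write $g(x)=x^{1/4}h(\log x)$, and consider the Banach space of $C^2$ functions $h$ with finite norm
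$$
\|h\|:=\sup_ue^{-|u|/8}\big(|h(u)|+|h'(u)|+|h''(u)|\big).
$$
The form $\mathcal Q$ is continuous in this norm, because $\ell_{1/4}+\ell_{3/4}<\infty$. The map $z\mapsto e^{zu}$ is analytic from the strip $|\operatorname{Re}z|<1/8$ into the complexification of this space. A continuous linear functional that annihilates $e^{zu}$ for the real $z$ in the strip therefore does so for imaginary $z$. By Fourier inversion it annihilates $C_c^\infty(\mathbb R)$. By the Hahn--Banach theorem, every test function is a limit of combinations of these real exponentials. Hence $\mathcal Q$ is not negative definite on any two-dimensional subspace of $C_c^\infty(0,\infty)$.

Call a point exceptional if each of its neighbourhoods supports a test function $g$ with $\mathcal Q(g)<0$. Functions with disjoint supports are $\mathcal Q$-orthogonal, so there is at most one exceptional point. Denote it by $m$; if there is none, take $m=1$.

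Every non-negative test function $\varphi$ is the $C^2$ limit of the squares $(\chi\sqrt{\varphi+\varepsilon})^2$ as $\varepsilon\downarrow0$, where $\chi$ is a cutoff equal to one on its support. Hence the distribution $\nu''$ is non-negative away from $m$. Consequently
$$
\nu=k(x)\,dx+w\delta_m,
$$
where $w\ge0$, and $k\ge0$ is convex on $(0,m)$ and on $(m,\infty)$. Since $\int x^{-3/2}k<\infty$, we must have $k(0+)=0$, and $k$ cannot grow linearly at infinity. So $k$ is non-decreasing on $(0,m)$ and non-increasing on $(m,\infty)$.

For $y>0$, let $\tau_y(x):=|x-y|$ for $x$ between $y$ and $m$, and $\tau_y(x):=0$ elsewhere. Taking maxima of finitely many affine minorants on each side of $m$, we see that $k$ is almost everywhere an increasing limit of finite sums $\sum w_j\tau_{y_j}$ with $w_j>0$. Also, $\delta_m$ is the limit of $2(y-m)^{-2}\tau_y$ as $y\to m$.

Pointwise convergence of convex functions on $I$ is locally uniform. It is therefore enough to approximate $\sum w_j\int x^{s-2}\tau_{y_j}(x)\,dx$. Let $X_\varepsilon$ take the value $y_j$ with probability $\varepsilon w_j$, and put the remaining mass at the point $m+O(\varepsilon)$ for which $EX_\varepsilon=m$. By Taylor's formula at $m$,
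$$
\varepsilon^{-1}\lambda_s(X_\varepsilon)=\sum_jw_j\int x^{s-2}\tau_{y_j}(x)\,dx+O(\varepsilon).
$$
This proves (a).
\end{proof}

\section{Applications in Information Theory}

Let $P=(p_i)$ and $Q=(q_i)$ be distinct probability distributions with positive entries on a finite or countable set. Let $X$ take the value $p_i/q_i$ with probability $q_i$. Then $EX=1$, and
$$
EX^j=I_j:=\sum_ip_i^jq_i^{1-j},\qquad v_j=\sum_i\frac{(p_i-q_i)^j}{q_i^{j-1}} .
$$
Thus $v_2$ is the $\chi^2$-distance, and the $v_j$ are its signed analogues of higher order. As in \cite{S2}, $\lambda_s(X)$ is the relative divergence $K_s(P\|Q)$ of type $s$. The cases $s=1$ and $s=0$ are the Kullback--Leibler divergences $K(P\|Q)$ and $K(Q\|P)$.

The usual expansion of $K(P\|Q)$ in these distances is $\sum_{j\ge2}(-1)^jv_j/(j(j-1))$; see \cite{NN}. It diverges as soon as one ratio $p_i/q_i$ exceeds $2$. The Jensen series is built from the same distances, and its range of validity is known exactly.

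\begin{theorem}\label{t5}
Suppose that $I_j<\infty$ for all $j\in\mathbb N$. Let $s<2$ and $K_s(P\|Q)<\infty$. Then
$$
K_s(P\|Q)\ge\sum_{n=1}^\infty\frac{\Gamma(2n-s)}{\Gamma(2-s)}\,c_nm_n^{s-2n},
$$
with equality if and only if $\liminf_{j\to\infty}I_j^{1/j}/j=0$.

If $u:=\inf p_i/q_i>0$ and $v:=\sup p_i/q_i<\infty$, then equality holds, and the error after $n$ terms is
$$
\Big(\frac{v-u}{v+u}\Big)^{2n+o(n)} .
$$
\end{theorem}

\begin{proof}
The inequality follows from Theorem \ref{t1}, since all derivatives of $f_s$ of even order at least two are positive. The case of equality is Corollary \ref{c1}. Under the last assumption, Theorem \ref{t3}(i) shows that the $2n$-th root of the $n$-th term tends to $(v-u)/(v+u)<1$. The terms are positive, so the tails of the series have the same rate.
\end{proof}

In particular, on every finite set,
$$
K(P\|Q)=\sum_{n=1}^\infty\frac{(2n-2)!\,c_n}{m_n^{2n-1}},\qquad
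K(Q\|P)=\sum_{n=1}^\infty\frac{(2n-1)!\,c_n}{m_n^{2n}} .
$$
By \eqref{first}, the first term of the first series is $3v_2^2/(6v_2+2v_3)$. This is the bound $\lambda_1\ge\lambda_2^2/\lambda_3$ of Theorem A. Each further term is a positive rational function of the $v_j$, and together they close the gap.

For example, let $P=(\frac12,\frac12)$ and $Q=(\frac1{10},\frac9{10})$. The usual expansion diverges. The Jensen series converges to $K(P\|Q)=0.510\ldots$, and its first two partial sums are $0.406\ldots$ and $0.473\ldots$.

On an infinite set a part of the divergence may escape. Let $q_i=2^{-i}$ and $p_i=i\,2^{-i-1}$ for $i\ge1$. Corollary \ref{c2} applies with $b=\log4$, so $r<\infty$. The inequality of Theorem \ref{t5} is then strict for every $s<2$.

\end{document}
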